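# Attaining the Limits of Open-Loop State Precision under Signal-Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurately can a system be steered by a signal whose mean is at most $M$ in size and whose noise amplitude grows as the $\alpha$-th power of that mean? We study this for open-loop control of Itô systems with Lipschitz coefficients and bounded gains, with the mean square error measured on the whole state. Lu, Feng, Amari and Waxman obtained an error $O(M^{2\alpha-1})$ for $\alpha<1/2$, and stated that the error cannot tend to zero for $\alpha\ge1/2$. We show that the threshold for this class is $\alpha=1$. For $\alpha\ge1$, no Lipschitz target other than the uncontrolled trajectory can be followed precisely. For $0<\alpha<1$, put $\Gamma=\min(M,M^{2-2\alpha})$. The error is then at least $e^{-C\Gamma}$ for every such target, and at least $c\Gamma^{-2}$ if following the target requires a force. Both bounds are sharp up to their constants. For each $\alpha<1$, each bound is attained on a continuum of targets by one time-dependent Lipschitz system, which depends neither on $M$ nor on the target.

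## 1. Introduction

Motor commands are noisy, and stronger commands are noisier. This dependence is described by the dispersion index $\alpha$: a command of mean $\lambda$ carries noise of amplitude proportional to $|\lambda|^\alpha$. Poisson noise has $\alpha=1/2$, while the minimum-variance theory of Harris and Wolpert [2] takes $\alpha=1$.

For linear models, it was found in [3, 4] that short, tall pulses suppress the execution error when $\alpha<1/2$. Lu, Feng, Amari and Waxman [1] extended this to nonlinear systems by means of Young measures. Their Theorem 2 bounds the mean square error of the state by $O(M^{2\alpha-1})$, where $M$ is the pulse height. They also state, without a general proof, that the error stays away from zero when $\alpha\ge1/2$.

The model of [1] allows the gain to depend on the state, but the estimate there takes no advantage of this. Such gains can remove errors as well as create them, as computational studies of muscle co-contraction show [5, 6]. Two other lines of work suggest what to expect. The uncertainty threshold principle [7] and control capacity [8] limit the rate at which a noisy actuator can contract a linear system. In the other direction, coding can convey a real number with exponentially small error [9], and can track a moving state through a noisy channel [10, 11]. These coding results assume a decoder that computes without noise. The model of [1] supplies no such decoder, since any operation that becomes faster as $M$ grows must be driven by the noisy signal itself.

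Here we determine how far the estimate of [1] can be improved for systems with Lipschitz coefficients and bounded gains. We prove lower bounds on the error of the whole state, valid for every such system and every open-loop control. They confirm the rate and the threshold of [1] when the gains are bounded away from zero. In general, however, the threshold is the Harris–Wolpert value $\alpha=1$, and much smaller errors are possible below it. We attain the bounds with systems of dimension two and four whose own dynamics correct the errors in a pulse train. We illustrate the new threshold with a simple analytic gear.

## 2. Model and Mathematical Formulation

As in [1], we consider the Itô system

$$dx=a(x,t)\,dt+\sum_{j=1}^m b_j(x,t)\,dU_j,\qquad dU_j=\lambda_j(t)\,dt+\kappa|\lambda_j(t)|^\alpha dW_j. \tag{1}$$

Here $x\in\mathbb R^n$, the initial state is deterministic, the $W_j$ are independent Wiener processes, and $\alpha,\kappa>0$. The controls $\lambda_j$ are deterministic measurable functions with $|\lambda_j|\le M$. Throughout we assume:

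**(H)** The drift $a$ and the gains $b_j$ are Lipschitz in $(x,t)$ on $\mathbb R^n\times[0,T+R]$, and the gains are bounded.

This is essentially the setting of Theorem 2 of [1], with regularity in time added. A *target* is a Lipschitz curve $z:I\to\mathbb R^n$, where $I=[T,T+R]$ and $T,R>0$. Its optimal execution error is

$$\mathcal E_M(z)=\inf_\lambda\int_I\mathbf E|x(t)-z(t)|^2\,dt .$$

Control is *precise* if $\mathcal E_M(z)\to0$ as $M\to\infty$. The error includes both variance and squared bias, and it counts every coordinate, including auxiliary ones. Our lower bounds remain true under the constraint $\mathbf Ex=z$. Our upper bounds, like that of [1], meet this constraint asymptotically.

Let $x^0$ be the trajectory with $\lambda=0$. We call a target *nontrivial* if it is not identically $x^0$ on $I$. We call it *forced* if $\dot z\ne a(z,t)$ on a set of positive measure. Every forced target is nontrivial.

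All our results are expressed through

$$\Gamma=M^\gamma,\qquad \gamma=\begin{cases}1,&\alpha\le1/2,\\ 2-2\alpha,&1/2\le\alpha\le1,\\ 0,&\alpha\ge1.\end{cases}$$

The letters $c$ and $C$ denote positive constants independent of $M$ and of the control, and $M$ is always sufficiently large.

## 3. The Limits of Precision

Consider first a loaded spring of slope $g$, namely $dx=dt-gx\,dU$, with constant $\lambda>0$. Its variance relaxes at the rate

$$2g\lambda-g^2\kappa^2\lambda^{2\alpha}\le\min\{2g\lambda,\ \kappa^{-2}\lambda^{2-2\alpha}\}.$$

For bounded $g$ this rate is $O(\Gamma)$. Thus an unloaded spring forgets its errors no faster than $e^{-C\Gamma t}$, and a load displaces a stable spring by at least $c/\Gamma$.

The same limits hold for every system satisfying (H):

$$\mathcal E_M(z)\ge e^{-C\Gamma}\qquad\text{for every nontrivial target}, \tag{2}$$

$$\mathcal E_M(z)\ge c\,\Gamma^{-2}\qquad\text{for every forced target}. \tag{3}$$

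For $\alpha\ge1$ we have $\Gamma=1$, so (2) excludes precise control of any nontrivial target. If every gain is bounded away from zero, then

$$\mathcal E_M(z)\ge c\min(1,M^{2\alpha-1})\qquad\text{for every nontrivial target}. \tag{4}$$

Any improvement on [1] must therefore use states at which a gain is small. The three bounds are derived in Appendix A, and they also hold for Young measure controls.

## 4. Optimal Control Performance

The spring above has its target built in, and its slope must be matched to $M$. We now ask for one system that serves all $M$ and a continuum of targets, so that the target must be communicated through the noisy signal. Fix $0<\alpha<1$, $\kappa$, $T$ and $R$.

There is a system satisfying (H), with two coordinates and two controls, for which

$$\mathcal E_M\big((\zeta,0)\big)\le C\,\Gamma^{-2}\qquad\text{for every 1-Lipschitz }\zeta:I\to[-1,1]. \tag{5}$$

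All of these targets are forced. There is also a system satisfying (H), with four coordinates, four controls and no drift, for which

$$\mathcal E_M\big((\zeta,1,0,0)\big)\le e^{-c\Gamma}\qquad\text{for every constant }\zeta\in[0,1]. \tag{6}$$

All of these targets are nontrivial. Products of these systems treat $\zeta$ of any dimension. The best errors available in the class (H) are therefore as follows.

| Target | $0<\alpha\le1/2$ | $1/2<\alpha<1$ | $\alpha\ge1$ |
|---|---|---|---|
| Forced | $\Theta(M^{-2})$ | $\Theta(M^{4\alpha-4})$ | bounded away from $0$ |
| Nontrivial | $e^{-\Theta(M)}$ | $e^{-\Theta(M^{2-2\alpha})}$ | bounded away from $0$ |

The first system resembles a stepper motor or Brownian ratchet [12], with steps of length of order $1/\Gamma$. At this speed we can guarantee only a constant probability of success for each step. Two features prevent the failures from accumulating. The state can never overtake its target, so all errors have the same sign. The teeth of the motor are also coloured by a code, so a lagging state is pushed forward in most steps, although the controller never observes it. See Appendix B.

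The second system writes a codeword for $\zeta$ into successively finer scales of one real coordinate. Decoding that coordinate requires a very steep function, which becomes uniformly Lipschitz once it is multiplied by a tiny number. We then amplify the tiny output along a straight ray. Noise changes the progress along the ray but leaves its direction exactly unchanged. See Appendix C.

## 5. Application and Example

Passing the threshold $1/2$ does not itself require coding. Take any system satisfying (H), for example the two-link arm of [1] with its coefficients cut off outside a bounded region containing the planned motion. Let $\hat x$ be its noiseless trajectory under a bounded control $\hat u$ that vanishes near $t=0$. Attach a gear $y$, driven by an equally noisy signal:

$$dx=a\,dt+\tanh y\sum_j b_j\,dU_j,\qquad dy=-\frac{y^2}{1+y^2}\,dU_0,\qquad y(0)=1 .$$

Let $0<\alpha<1$. Choose $\tau\in(0,T)$ so that $\hat u=0$ on $[0,\tau]$ and $\tau|\hat u_j|\le1/2$. Set $\lambda_0=M$ on $[0,\tau]$ and $\lambda_0=0$ afterwards, and set $\lambda_j=M\tau\hat u_j$. With $G=M\tau\tanh y(\tau)$ we obtain

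$$dx=\Big(a+G\sum_jb_j\hat u_j\Big)dt+\kappa G(M\tau)^{\alpha-1}\sum_jb_j|\hat u_j|^\alpha dW_j .$$

Estimate (8) in Methods, with $k=1$, shows that outside an event of probability $e^{-c\Gamma}$ we have $G\le2$ and

$$|G-1|\le CM^{\alpha-1}\Big(1+\sup_{t\le\tau}|W_0|\Big),\qquad y(\tau)\le C/M .$$

The exceptional event is negligible by (7). Conditioning on $W_0$ and applying Grönwall's inequality gives

$$\mathcal E_M\big((\hat x,0)\big)=O(M^{2\alpha-2}).$$

This is smaller than the estimate of [1] by a factor of $M$, and it tends to zero for every $\alpha<1$. The geared system is analytic and autonomous whenever the original one is. For the integrator ($a=0$, $b=1$), the choice $\lambda_1=\hat u/\mathbf E\tanh y(\tau)$ gives the same rate with $\mathbf Ex=\hat x$ exactly.

## 6. Conclusions

For open-loop control of the whole state under (H), some systems can follow nontrivial targets precisely if and only if $\alpha<1$. The best error is of order $\Gamma^{-2}$ for forced targets and is $e^{-\Theta(\Gamma)}$ for nontrivial ones. At the level of these rates, Poisson noise is no worse than sub-Poisson noise.

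The lower bounds make no assertion about a partial output, such as hand position without velocity. The systems attaining (5) and (6) are Lipschitz and time-dependent, and are not proposed as biological models. Analytic autonomous systems have the same threshold, by Section 5, but we have not determined their optimal rates.

## Methods

Here and in Appendices B and C, $0<\alpha<1$ and $g=\kappa^{-2}\Gamma/M$. Since the gains are bounded, $\mathbf E|x(t)|^4\le CM^4$. By the Cauchy–Schwarz inequality, every event $A$ therefore satisfies

$$\mathbf E\big[|x(t)-z(t)|^2\,1_A\big]\le CM^2\,\mathbf P(A)^{1/2}. \tag{7}$$

Thus events of probability $e^{-c\Gamma}$ may be discarded in all our upper bounds.

**Moving a coordinate with one pulse.** Write $\operatorname{logit}s=\log(s/(1-s))$.

**Lemma 1.** *On a time interval, let $ds=g\,r(t)\,s(1-s)\,dU$ with $\lambda=M$ and deterministic $0\le r\le1$. Call $\Lambda=gM\int r\,dt$ the dose. The points $0$ and $1$ are fixed and are not reached from $(0,1)$. There is an event, called a fault, which depends only on the increments of $W$ in this interval and has probability at most $2e^{-\Lambda/32}$. Without a fault, $\operatorname{logit}s$ increases by at least $\Lambda/4$. For $\lambda=-M$ the same holds with a decrease.*

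*Proof.* Itô's formula gives

$$d\operatorname{logit}s=gr\,dU+\tfrac12(2s-1)g^2r^2\kappa^2M^{2\alpha}dt,$$

so the logit stays finite. Since $\Gamma\le M^{2-2\alpha}$, we have $g\kappa^2M^{2\alpha}\le M$. The last term thus contributes at most $\Lambda/2$ in absolute value. The stochastic integral is a centred Gaussian variable of variance at most $\Lambda$. Declare a fault if its absolute value exceeds $\Lambda/4$. ∎

**Using one system for all signal bounds.** Fix $\tau>0$ and an integer $k\ge1$, and put

$$\beta(y)=\frac{|y|^{k+1}}{1+|y|^{k+1}},\qquad S(y)=\frac{y^{-k}}k-y\quad(y>0).$$

The *selector* is a coordinate obeying $dy=-\beta(y)\,dU_0$, with $S(y(0))=0$. We apply $\lambda_0=M$ on $[0,\tau]$ and $\lambda_0=0$ afterwards. Let

$$Y_M=\{y>0:\ 0.9\le S(y)/(M\tau)\le1.1\}.$$

**Lemma 2.** *(i) We have*

$$|S(y(\tau))-M\tau|\le CM^\alpha\Big(1+\sup_{t\le\tau}|W_0|\Big). \tag{8}$$

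*Hence $\mathbf P(y(\tau)\notin Y_M)\le e^{-c\Gamma}$. On $Y_M$ we have $y\asymp M^{-1/k}$.*

*(ii) Let $M$ range over the large powers of two. Suppose that the gains $B_M(\xi,t)$ and $B_\infty(\xi,t)$ are uniformly bounded and uniformly Lipschitz, and that $\sup|B_M-B_\infty|\le CM^{-1/k}$. Then a single bounded Lipschitz gain $B(\xi,y,t)$ equals $B_M(\xi,t)$ whenever $y\in Y_M$.*

*Proof.* (i) The process $y$ stays positive, because $\beta$ is Lipschitz and vanishes at $0$. As $S'=-1/\beta$,

$$dS=M\,dt+\kappa M^\alpha dW_0+\tfrac12\kappa^2M^{2\alpha}\beta'(y)\,dt .$$

The inequality $\beta'\ge0$ gives the lower estimate in (8). When $S>0$ we have $\beta'\le(k+1)y^k\le2/S$. After the last time at which $S\le M^\alpha$, the final drift term is therefore at most $\kappa^2M^\alpha$. Integrating from that time gives the upper estimate. The probability bound follows from the Gaussian tail of $\sup|W_0|$ and $\Gamma\le M^{2-2\alpha}$. The size of $y$ follows from the definition of $S$.

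(ii) Take a Lipschitz function $\chi$ equal to $1$ on $[0.9,1.1]$ and to $0$ outside $[0.8,1.2]$. Put $\chi_M(y)=\chi(S(y)/(M\tau))$ for $y>0$, and $\chi_M=0$ otherwise. These functions have disjoint supports, and $|\chi_M'|\le CM^{1/k}$. Set

$$B=B_\infty+\sum_M\chi_M(y)(B_M-B_\infty).$$

The summands are uniformly bounded and uniformly Lipschitz, with disjoint supports. Hence $B$ is bounded and Lipschitz. ∎

In Appendices B and C we may round $M$ down to a power of two, which changes $\Gamma$ by a factor of at most $2$. It then suffices to construct gains $B_M$ as in Lemma 2(ii), and to work on the event $y(\tau)\in Y_M$. This event is independent of the noise in the other channels.

## Appendices

### Appendix A: Derivation of the lower bounds (2)–(4)

**Theorem 1.** *Assume (H), and let $\alpha>0$. For all large $M$, every nontrivial target satisfies (2) and every forced target satisfies (3). If $\inf|b_j|>0$ for all $j$, then every nontrivial target satisfies (4). The constants, and how large $M$ must be, depend on the system and the target.*

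*Proof.* Fix a control and a common Lipschitz constant $L$. Write

$$\bar x=\mathbf Ex,\qquad V=\mathbf E|x-\bar x|^2,\qquad \bar b_j=\mathbf Eb_j(x,t),\qquad \sigma_j^2=\mathbf E|b_j-\bar b_j|^2\le L^2V .$$

On $I$, put $\rho^2=\mathbf E|x-z|^2\ge V$ and $\mathcal E=\int_I\rho^2$. Define

$$f=\sum_j|\lambda_j||\bar b_j|,\qquad \nu=\sum_j|\lambda_j|^{2\alpha}|\bar b_j|^2,\qquad p=\max(1,\alpha).$$

Using $|\lambda_j|\le M$ if $\alpha\le1$, and boundedness of $b_j$ if $\alpha\ge1$, we have

$$f^{2p}\le CM^{2(1-\alpha)_+}\nu. \tag{9}$$

With Cov denoting the trace of the covariance, Itô's formula gives, almost everywhere,

$$\dot V=2\operatorname{Cov}(x,a)+\sum_j\Big[2\lambda_j\operatorname{Cov}(x,b_j)+\kappa^2|\lambda_j|^{2\alpha}\big(\sigma_j^2+|\bar b_j|^2\big)\Big]. \tag{10}$$

For $\lambda_j\neq0$ we may either use $\sigma_j\le L\sqrt V$ or complete the square, as in the uncertainty threshold principle [7, 8]. This yields

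$$-2|\lambda_j|\sqrt V\sigma_j+\kappa^2|\lambda_j|^{2\alpha}\sigma_j^2\ge-V\min\{2L|\lambda_j|,\ \kappa^{-2}|\lambda_j|^{2-2\alpha}\}\ge-C\Gamma V .$$

For $\alpha\ge1$, the last step uses the first entry of the minimum when $|\lambda_j|\le1$ and the second otherwise. Hence

$$\dot V\ge-C\Gamma V+\kappa^2\nu . \tag{11}$$

*Proof of (2).* Integrating (11) gives, for $t\in I$,

$$\sup_{s\le t}V(s)+\int_0^t\nu\le e^{C\Gamma}\rho(t)^2 .$$

Also $|\dot{\bar x}-a(\bar x,t)|\le L\sqrt V+f$. We apply Grönwall's inequality, then Hölder's inequality and (9), noting that $M^{(1-\alpha)_+}\le e^{C\Gamma}$. This gives

$$|z(t)-x^0(t)|\le\rho(t)+C\int_0^t(\sqrt V+f)\le e^{C\Gamma}\big(\rho(t)+\rho(t)^{1/p}\big).$$

The left side is bounded away from zero on a subinterval of $I$. This proves (2), and also (3) for $\alpha\ge1$.

*Proof of (3) for $\alpha<1$.* Put $D=\dot z-a(z,t)$. Choose a smooth vector function $\psi$, supported in a compact interval $J$ interior to $I$, with $\int\psi\cdot D=2$. Multiply (11) by a nonnegative smooth cutoff that equals $1$ on $J$ and vanishes at the ends of $I$. Integration by parts gives

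$$\int_J\nu\le C\Gamma\mathcal E. \tag{12}$$

The equation for the mean can be written as

$$D=\sum_j\lambda_j\bar b_j+\big[\mathbf Ea(x,t)-a(z,t)\big]-\frac d{dt}(\bar x-z).$$

Thus, for any Lipschitz $\theta:I\to[0,1]$,

$$\int\theta\,\psi\cdot D\le C\int_J\theta f+C\int_I(1+|\dot\theta|)\rho . \tag{13}$$

If $\alpha\ge1/2$, take $\theta=1$. Then (9), (12) and (13) give $2\le C\Gamma\sqrt{\mathcal E}$, as required.

If $\alpha<1/2$, we remove the times at which a gain on the target is small but nonzero. The functions $d_j(t)=|b_j(z(t),t)|$ are Lipschitz, and $\big||\bar b_j|-d_j\big|\le L\rho$. The sets

$$A_\delta=\{t\in I:\ 0<d_j(t)<2\delta\text{ for some }j\}$$

decrease to the empty set as $\delta\downarrow0$. Fix $\delta$ with $\int_{A_\delta}|\psi\cdot D|\le1$. For $M>1/\delta$, let $\vartheta$ equal $1$ at $0$, equal $0$ on $[1/M,\delta]$, equal $1$ on $[2\delta,\infty)$, and be linear in between. Put $\theta=\prod_j\vartheta(d_j)$. Then $|\dot\theta|\le CM$, and $\theta=1$ off $A_\delta$. The left side of (13) is therefore at least $1$.

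Where $\theta>0$, each $j$ falls under one of three cases.

- If $d_j<1/M$, then $|\lambda_j||\bar b_j|\le1_{A_{1/M}}+LM\rho$.
- If $d_j>\delta$ and $L\rho\ge\delta/2$, then $|\lambda_j||\bar b_j|\le CM\rho$, since $b_j$ is bounded.
- If $d_j>\delta$ and $L\rho<\delta/2$, then $|\bar b_j|\ge\delta/2$, so $|\lambda_j||\bar b_j|\le CM^{1-2\alpha}\nu\le CM\nu$.

Since $\Gamma=M$, (12) and (13) give

$$1\le C|A_{1/M}|+CM\sqrt{\mathcal E}+CM^2\mathcal E .$$

The first term tends to zero and does not depend on the control. This proves (3).

*Proof of (4).* Put $\varepsilon=\min(1,M^{2\alpha-1})$ and $Q(t)=\varepsilon^{-1}\int_0^t\sum_j|\lambda_j|^{2\alpha}$. Then $\sum_j|\lambda_j|\le m+\dot Q$. As $\mathbf E|b_j|^2\ge c$, equation (10) gives

$$\dot V\ge-C_1V+(2c_1\varepsilon-C_1V)\dot Q .$$

Thus $\dot V\ge-C_1V+c_1\varepsilon\dot Q$ while $V\le c_1\varepsilon/C_1$. If $V(t)$ is below this level, integrate from the last time the level was attained, or from $0$ if it never was. In every case

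$$V(t)\ge c\,\varepsilon\min(1,Q(t)).$$

On the other hand, $\int_0^t|\lambda_j|$ is at most $Q$ for $\alpha\le1/2$, and at most $CQ^{1/(2\alpha)}$ otherwise. Grönwall's inequality therefore gives

$$\mathbf E|x(t)-x^0(t)|^2\le C(Q+Q^2+Q^{1/\alpha}).$$

Consider a subinterval on which $|z-x^0|$ is bounded away from zero. At each time there, either $Q$ is below a small constant and $\rho\ge c$, or $V\ge c\varepsilon$. This proves (4). ∎

For a Young measure control, the powers of $\lambda_j$ above are replaced by their averages. The inequalities in $\lambda_j$ hold pointwise and survive averaging, by linearity or Jensen's inequality, so the same proof applies.

### Appendix B: Derivation of the tracking performance (5)

**Theorem 2.** *Let $0<\alpha<1$ and $\kappa,T,R>0$. There is a system satisfying (H), with $n=m=2$ and a fixed initial state, such that for every 1-Lipschitz $\zeta:I\to[-1,1]$ the target $(\zeta,0)$ is forced and satisfies (5) for all large $M$, uniformly in $\zeta$.*

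We first need a colouring. Row $i\ge0$ of a wall consists of the *bricks* $[l+i/2,\ l+1+i/2)$, $l\in\mathbb Z$. A *path* takes one brick from each of some consecutive rows, with the left endpoint changing by $\pm1/2$ at each step. A *fork* of length $\ell$ is a pair of paths that start in the same brick and occupy different bricks in each of the next $\ell$ rows.

The following is a trajectory code in the sense of Ostrovsky, Rabani and Schulman [11]. The notion and the use of the local lemma are theirs, and we include the proof for this wall.

**Lemma 3.** *For some absolute constant $K$, the bricks can be given $K$ colours so that, in every fork of length $\ell$, the two colours agree in at most $\ell/60$ of its $\ell$ rows.*

*Proof.* We use the local lemma [13] for finitely many events determined by independent variables. It says that all the events can be avoided if there are weights $x_A\in(0,1)$ with $\mathbf P(A)\le x_A\prod(1-x_{A'})$, where the product is over the other events sharing a variable with $A$.

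Colour independently and uniformly. A fork of length $\ell$ violates the condition with probability at most $2^\ell K^{-\ell/60}$, and this event involves $2\ell$ bricks. Each brick is involved in at most $2j4^j$ forks of length $j$. Give those forks weight $16^{-j}$. Since

$$\prod_{j\ge1}(1-16^{-j})^{4\ell j4^j}\ge\exp\Big(-8\ell\sum_jj4^{-j}\Big)\ge e^{-4\ell},$$

it suffices that $2K^{-1/60}\le e^{-4}/16$. Compactness passes from finite families of forks to all of them. ∎

*Proof of Theorem 2.* **The system.** The state is $(q,y)$, where $y$ is the selector with $k=1$ and $\tau=T/4$. Put $a_0=2+2/T$, and let

$$dq=a_0\,dt+B\,dU_1,\qquad q(0)=-a_0\tau .$$

Extend $\zeta$ linearly to $[\tau,T]$ with $\zeta(\tau)=0$. Then $|\dot\zeta|<a_0$, so the target is forced.

Let $\Lambda$ be a large absolute constant, and put

$$\Delta=\frac{2K\Lambda}{gM},\qquad h=40a_0\Delta,\qquad X=\frac{a_0(t-\tau)-q}{h},\qquad Z=\frac{a_0(t-\tau)-\zeta}{h}.$$

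Both $\Delta$ and $h$ are of order $1/\Gamma$. Round $i$ starts at $t_i=\tau+i\Delta$. It consists of $K$ equal slots, one for each colour. Let $r(t)$ be the tent function of height $1$ on each slot.

In round $i$, let $s$ be the fractional part of $X-i/2$. Define

$$B_M=-hg\,r(t)\,s(1-s)$$

if the brick of row $i$ containing $X$ has the colour of the current slot. Otherwise, and before time $\tau$, put $B_M=0$. This gain vanishes at the edges of bricks and slots. It has size $O(hg)=O(1/M)$, and its Lipschitz constant is $O(g(1+a_0+Kh/\Delta))=O(1)$. Lemma 2 applies with $B_\infty=0$ and supplies $B$.

**The control.** Let $X_i$ and $Z_i$ be the values at $t_i$, and let $P_i$ and $Q_i$ be the bricks of row $i$ containing them. In round $i$, set $\lambda_1=0$ in the slot with the colour of $Q_i$, and $\lambda_1=M$ in the other slots. This control depends only on $\zeta$ and $M$.

If $P_i$ and $Q_i$ have the same colour, then $X$ does not move, and we call the round *idle*. Otherwise $s$ receives one pulse of dose $\Lambda$, as in Lemma 1. In either case $X$ stays in $P_i$ throughout the round. Also $0\le Z_{i+1}-Z_i\le1/20$. Hence both $(P_i)$ and $(Q_i)$ are paths.

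We have $X_0=Z_0=0$, and inductively $X_i\le Z_i$. Indeed, either $P_i=Q_i$ and $X$ does not move, or $P_i$ lies entirely to the left of $Q_i$.

**Progress.** Call a round *faulty* if any of its active slots has a fault. These events are independent, and each has probability at most $2Ke^{-\Lambda/32}$. Call a round *good* if it is neither idle nor faulty. Take $\Lambda\ge8\log7$. A good round then sends $s$ to some $s'\ge s$, with $s'\ge7/8$ whenever $s\ge1/8$.

Two consecutive good rounds advance $X$ by at least $1/4$. To see this, let $s$ and $s'$ refer to the first round.

- If $s\ge1/8$, the second round starts at relative position $s'-1/2\in[3/8,1/2)$, and it advances $X$ by at least $3/8$.
- If $s<1/8$ and $s'\ge1/2$, the first round suffices.
- If $s<1/8$ and $s'<1/2$, the second round starts at $s'+1/2$ and reaches at least $7/8$. This is position $3/8$ in the first brick.

**The lag.** Fix $i$, and let $i-\ell$ be the last index at most $i$ at which the two paths coincide. Then $0\le Z_i-X_i\le1+2\ell$. By Lemma 3, at most $1+\ell/60$ of the rounds $i-\ell,\dots,i-1$ are idle.

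Suppose that at most $\ell/60$ of these rounds are faulty. Group the rounds into consecutive pairs. At least $\ell/2-\ell/30-2$ pairs consist of two good rounds. Only faulty rounds can decrease $X$, each by less than $1$. Consequently

$$\frac\ell{10}-\frac12=\frac14\Big(\frac\ell2-\frac\ell{30}-2\Big)-\frac\ell{60}\le X_i-X_{i-\ell}\le Z_i-Z_{i-\ell}+1\le\frac\ell{20}+1 ,$$

which forces $\ell\le30$.

For each $j>30$, the event $\ell=j$ therefore requires more than $j/60$ faulty rounds among $j$ specified rounds. For $\Lambda$ large enough,

$$\mathbf P(\ell=j)\le2^j\big(2Ke^{-\Lambda/32}\big)^{j/60}\le2^{-j}.$$

Thus $\mathbf E(Z_i-X_i)^2\le C$, uniformly in $i$ and $\zeta$. Within a round, $Z-X$ changes by at most $2$. Conditionally on $y(\tau)\in Y_M$, we obtain $\mathbf E|q-\zeta|^2\le Ch^2\le C\Gamma^{-2}$ and $y^2\le CM^{-2}\le C\Gamma^{-2}$ at every time in $I$. Together with (7), this proves (5). ∎

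### Appendix C: Derivation of the positioning performance (6)

**Theorem 3.** *Let $0<\alpha<1$ and $\kappa,T,R>0$. There is a system satisfying (H), with $a=0$, $n=m=4$ and a fixed initial state, such that for every $\zeta\in[0,1]$ the constant target $(\zeta,1,0,0)$ is nontrivial and satisfies (6) for all large $M$, uniformly in $\zeta$.*

*Proof.* The state is $(q,v,w,y)$. Initially $q=v=w=0$, so all the targets are nontrivial. There are four stages of length $\tau=T/4$. Each has its own channel, whose signal is zero outside that stage. In particular, the state is constant on $I$.

**Selecting.** In the first stage we run the selector $y$. We take $k=1$ if $\alpha\le1/2$, and an integer $k\ge1/(2\alpha-1)$ otherwise.

**Recording.** Let $\Lambda$ be a large absolute constant, and put

$$N=\Big\lfloor\frac{gM\tau}{2\Lambda}\Big\rfloor\asymp\Gamma,\qquad h_j=20^{-N-j},\qquad \eta=h_N .$$

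Divide the second stage into $N$ equal slots, and let $r$ be the tent of height $1$ on each. Let $\Psi$ be the odd 2-periodic function equal to $s(1-s)$ on $[0,1]$. For phases $\varphi_j$ to be chosen, set

$$dw=g\,r(t)\,h_j\,\Psi(w/h_j+\varphi_j)\,dU_1\qquad\text{in slot }j,$$

with zero gain outside this stage. This gain is uniformly Lipschitz and has size $O(20^{-N})$. Lemma 2 applies to it with $B_\infty=0$.

To record a word $\omega\in\{0,1\}^N$, use $\lambda_1=M$ in slot $j$ if $\omega_j=1$, and $\lambda_1=-M$ otherwise. The variable $s_j=w/h_j+\varphi_j$ stays between consecutive integers during this slot. It receives a pulse of dose at least $\Lambda$ towards the one with parity $\omega_j$. In particular, $w$ moves by at most $h_j$ in slot $j$, and $|w|\le20^{-N}$ at all times.

Let $A_\omega$ be the set of $w$ for which

$$\operatorname{dist}(w/h_j+\varphi_j,\ \omega_j+2\mathbb Z)>1/5$$

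holds for fewer than $N/8$ indices $j$.

For the moment, choose the phases independently and uniformly in $[0,2)$. Conditionally on the earlier slots, the initial fractional part of $s_j$ is uniform. Its logit exceeds $\Lambda/8$ in absolute value with probability at most $2e^{-\Lambda/8}$. Take $\Lambda\ge8\log9$. By Lemma 1, $s_j$ ends its slot within $1/10$ of $\omega_j+2\mathbb Z$, except with conditional probability at most $4e^{-\Lambda/32}$. Later slots change $s_j$ by at most $1/19$. For large $\Lambda$, it follows that

$$\mathbf P\big(w(2\tau)\notin A_\omega\big)\le2^N\big(4e^{-\Lambda/32}\big)^{N/8}\le e^{-N}.$$

We now use the standard Gilbert–Varshamov and expurgation arguments. By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of all words. Greedy selection therefore gives at least $e^{N/8}$ words at mutual distance at least $N/4$. Fix phases for which their average failure probability is at most $e^{-N}$. Retain the words $\omega^1,\dots,\omega^H$ whose failure probability is at most $2e^{-N}$. Then $H\ge e^{N/8}/2$, and none of these choices involves $\zeta$.

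Suppose that $w$ and $w'$ belong to the sets of two different retained words. At some index the words differ and neither point is exceptional. Thus $|w-w'|\ge3\eta/5$. The function equal to $i/H$ on $A_{\omega^i}$ is therefore $(2/\eta)$-Lipschitz. Extend it to $F:\mathbb R\to[0,1]$ with the same constant.

Given $\zeta$, we record a word $\omega^i$ with $|i/H-\zeta|\le1/H$. Except with probability $2e^{-N}$, we then have $|F(w)-\zeta|\le2e^{-N/8}$.

**Amplifying.** In the third stage, one channel with $\lambda_2=M$ drives both $v$ and $q$:

$$dv=g\,(v+\eta)(1-v-\eta)\,dU_2,\qquad dq=g\,\big(q+\eta F(w)\big)(1-v-\eta)\,dU_2 .$$

On the right sides, $q$ and $v$ are truncated to $[-1,1]$. This gain is uniformly bounded and uniformly Lipschitz, because $\eta F$ is 2-Lipschitz. If $\alpha>1/2$, its size is $O(M^{1-2\alpha})=O(M^{-1/k})$, and Lemma 2 applies with $B_\infty=0$. If $\alpha\le1/2$, then $g$ is constant. Lemma 2 then applies with $B_\infty$ obtained by setting $\eta=0$, since the difference is $O(\eta)$.

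During this stage $w$ is constant, and $v+\eta$ stays in $(0,1)$ by Lemma 1. The process $F(w)v$ solves the equation for $q$, with the truncation inactive. By uniqueness,

$$q=F(w)\,v\qquad\text{almost surely, throughout the stage.}$$

The initial logit of $v+\eta$ is at least $\log\eta\ge-6N$. The dose is $gM\tau\ge2\Lambda N\ge28N$. Except with probability $2e^{-\Lambda N/16}$, the final logit is therefore at least $N$. In that case

$$|v-1|\le2e^{-N},\qquad |q-F(w)|\le2e^{-N}.$$

**Erasing.** The selector still has size $M^{-1/k}$, and it counts towards the error. In the last stage, apply $\lambda_3=M$ to $dy=-\tilde\beta(y)\,dU_3$, where

$$\tilde\beta(y)=y\,\big(\log(e/y)\big)^{1-1/\gamma}\qquad(0<y\le1).$$

Extend $\tilde\beta$ by $0$ for $y\le0$ and by $1$ for $y\ge1$. It is bounded, Lipschitz, nondecreasing and independent of $M$.

The function $\tilde S(y)=\int_y^1dy'/\tilde\beta(y')$ is convex on $(0,\infty)$, with locally Lipschitz derivative. Its Itô correction is therefore nonnegative. Since $y(3\tau)\le1$ on the selector event,

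$$\tilde S(y(T))\ge M\tau+\kappa M^\alpha\big(W_3(T)-W_3(3\tau)\big)\ge M\tau/2,$$

except with probability $e^{-c\Gamma}$. For $y\le1$ we have $\tilde S(y)=\gamma\big[(\log(e/y))^{1/\gamma}-1\big]$. Hence $y(T)\le e^{-cM^\gamma}=e^{-c\Gamma}$.

Outside an event of probability $e^{-c\Gamma}$, all four coordinates are now within $e^{-c\Gamma}$ of $(\zeta,1,0,0)$ throughout $I$. Estimate (7) gives (6). ∎
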